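# The Exact Value of Out-of-Domain Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear classification of a two-component Gaussian mixture in $\mathbb R^d$ from $m$ labeled samples and $n$ unlabeled samples whose distribution is shifted by $\alpha$. For Gaussian shifts, Saberi et al. (2024) bounded the excess risk by roughly $(d\alpha/m+(d/m)\sqrt{d/n})^{1/4}+m^{-1/2}$. We improve this to $\min\{d/m,\alpha^2+d/n\}+1/m$ in polynomial time, and we allow the unlabeled distribution to be any member of a Wasserstein ball. We then determine the minimax excess risk, **including its leading constant**, whenever $d\to\infty$ and that risk vanishes. The formula holds for robust and non-robust losses and has a counterpart for an arbitrary unknown covariance. Finally, we locate a threshold for adaptation: the optimal constant can be approached without knowing $\alpha$ when $n\ll md$, but not when $n\gg md$.

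## 1 Introduction

Unlabeled data are often plentiful only because they were collected somewhere else. Such data reduce the variance of a learner but introduce a bias, and one would like to know how many labels they can replace.

Saberi et al. (2024) studied this question with Robust Self-Supervised (RSS) training, which combines self-training with distributionally robust optimization. For an isotropic mixture with fixed signal-to-noise ratio, their Theorem 4.2 bounds the excess risk, with probability $1-\delta$, by
$$
\mathcal O\Big(\Gamma+\sqrt{\tfrac{\log(1/\delta)}{m}}\Big),\qquad \Gamma=\Big(\frac{d\alpha}{m}+\frac dm\sqrt{\frac{d+\log(1/\delta)}{n+m}}\Big)^{1/4}. \tag{1}
$$
Their Theorem 4.1 treats a robust loss, with $\Gamma^2$ in place of $\Gamma$, and their Theorem 4.4 treats general covariances. They pose the problem for Wasserstein shifts, but all three theorems assume that the shifted distribution is again a Gaussian mixture. They leave lower bounds and weaker shift conditions open.

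This paper addresses both questions. Our main result is that, under an arbitrary shift of size $\alpha$ in the $W_2$ distance, the unlabeled sample is worth asymptotically
$$
\frac{nJ_\kappa}{1+n\alpha^2/d}\ \text{ labels},\qquad \kappa=\frac{\alpha^2}{\alpha^2+d/n},
$$
where $J_\kappa\in(0,1)$ is the value of a one-dimensional variational problem.

Section 2 sets up the problem, Section 3 gives the method, and Section 4 states the guarantees. The proofs are in the appendices.

### 1.1 Prior works

Carmon et al. (2019) showed that unlabeled data help adversarially robust learning of Gaussian mixtures, and Deng et al. (2021) extended this to out-of-domain data. Without a shift, Ţifrea et al. (2023) found the order of the minimax excess risk. With a shift between Gaussian mixtures, Tian et al. (2022) obtained transfer rates when the target sample size is at least of order $d$. Chakraborty and Nandy (2026) found thresholds for consistent clustering. These results do not identify leading constants.

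Constants are known in narrower settings. Efron (1975) and O'Neill (1978) treat fixed dimension without a shift, and Castelli and Cover (1995) identified the exponentially small cost of attaching labels to known clusters. For sample sizes proportional to $d$, Lelarge and Miolane (2019) computed the in-domain Bayes risk. Nguyen and Couillet (2023) extended that formula to correlated Gaussian tasks by a non-rigorous cavity argument. Our Gaussian-shift formula is a small-error minimax counterpart of theirs.

Chao and Dobriban (2023) found exact minimax risks for location and regression problems under Wasserstein contamination. Li and Zhao (2019) and García Trillos et al. (2025) developed Wasserstein analogues of Fisher information, and Jaffe et al. (2026) studied the trade-off between variance and sensitivity. Our $J_\kappa$ expresses the same trade-off. We show that it governs the global minimax classification risk in growing dimension, for every relative size of $\alpha^2$, $d/n$ and $d/m$.

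The proofs borrow Le Cam's one-step correction, median selection (Hsu and Sabato, 2016), minimum distance estimation (Donoho and Liu, 1988), and linear aggregation (Tsybakov, 2003). The lower bounds follow the ideas of Pinsker (1980) and Donoho (1994), using a spherical form of the van Trees inequality (see Gill and Levit, 1995; Jupp, 2010).

### 1.2 Main contributions

(i) Theorem 4.1 improves (1) to $\mathcal O(\Gamma^{8/3}+\log(1/\delta)/m)$ or better in every dimension. It also covers non-Gaussian shifts and gives a lower bound.

(ii) Theorem 4.2 gives the minimax excess risk up to a factor $1+o(1)$, for Gaussian and for arbitrary shifts.

(iii) Theorem 4.4 shows that $n\asymp md$ is the threshold for reaching this constant when $\alpha$ is unknown.

(iv) Theorem 4.5 gives the exact risk for an unknown covariance, with no dependence on eigenvalue gaps.

### 1.3 Notation and definitions

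Let $\varphi$ and $Q$ be the standard normal density and upper tail. The signal-to-noise ratio $s>0$ is fixed throughout. Let $T=sy+Z$, where $y$ is a uniform sign and $Z\sim\mathcal N(0,1)$ is independent of $y$. Write $p$ for the density of $T$, and put
$$\tau(t)=\mathbb E[y\mid T=t]=\tanh(st),\qquad \tau_c(t)=\tau(t)+ct.$$
Inside expectations, functions of one variable are evaluated at $T$ unless stated otherwise. For $\kappa\in[0,1]$ and $f\in L^2(p)$, define
$$
\|g\|_\kappa^2=\mathbb Eg^2+\kappa\,\mathbb E(g')^2,\qquad J_\kappa(f)=\sup_{g\in H^1(p)}\big\{2\,\mathbb E[fg]-\|g\|_\kappa^2\big\}. \tag{2}
$$
Thus $\|\cdot\|_0$ is the norm of $L^2(p)$ and $\|\cdot\|_1$ is the norm of the Sobolev space $H^1(p)$. We abbreviate $J_\kappa=J_\kappa(\tau)$, so that $0<J_1\le J_\kappa\le J_0=\mathbb E\tau^2<1$.

Constants $C,c_0>0$ may depend on $s$, on the loss, and on quantities declared fixed. They never depend on $d,m,n,\alpha,\delta$.

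## 2 Problem definition

We observe $m$ labeled pairs $(X_i,y_i)$ from $P_0$ and, independently, $n$ unlabeled points $X_j'$ from $P_1$. Under $P_0$ the label is uniform and $X\mid y\sim\mathcal N(y\mu_0,\sigma_0^2I)$. We choose units so that $\sigma_0=1$ and $\|\mu_0\|=s$. We consider three classes of shifts.

- $\mathsf G_\alpha$: $P_1=\frac12\sum_\pm\mathcal N(\pm\mu_1,\sigma_1^2I)$, with $\|\mu_1-\mu_0\|\le\alpha$ and $|\sigma_1-1|\le\alpha$. This is the setting of (1).
- $\mathsf W_\alpha$: $P_1$ is any distribution with $W_2(P_1,P_{0,X})\le\alpha$.
- $\mathsf S_\alpha$: the orthogonal projections of $P_1$ and $P_{0,X}$ onto each two-dimensional subspace are within $W_2$ distance $\alpha$.

Note that $\mathsf W_\alpha\subset\mathsf S_\alpha$ and $\mathsf G_\alpha\subset\mathsf S_{2\alpha}$.

A unit vector $\theta$ incurs the loss $\psi(y\langle\theta,X\rangle)$, where $\psi(z)=\nu([z,\infty))$ for a fixed probability measure $\nu$ on $[0,\infty)$. A point mass at zero gives the zero-one loss. The uniform measure on $[0,1/\gamma]$ gives the robust loss $\phi_\gamma$ of Saberi et al. With $L(t)=\int Q(t-a)\,\nu(da)$, the excess risk is $\mathcal E(\theta)=L(\langle\theta,\mu_0\rangle)-L(s)$. Put
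$$\Lambda=-\frac{L'(s)}{2s},\qquad B=L(-s)-L(s).$$
For the zero-one loss, $\Lambda=\varphi(s)/(2s)$ and $B=1-2Q(s)$.

The minimax risk of a class $\mathsf C$ is $\mathfrak M(\mathsf C)=\inf_{\hat\theta}\sup\mathbb E\,\mathcal E(\hat\theta)$, where the supremum is over $\|\mu_0\|=s$ and $P_1\in\mathsf C$. Finally, let
$$r=\alpha^2+d/n,\qquad \kappa=\alpha^2/r,\qquad \bar r=\min\{d/m,\,r\}.$$

## 3 Proposed method: Smoothed Self-Training (SST)

A self-training step averages $g(\langle\tilde\theta,X'\rangle)X'$, where $\tilde\theta$ is a pilot classifier and $g$ assigns soft labels. The variance of this average is governed by $\|g\|_0$, and its bias under a Wasserstein shift by $\|g\|_1$. The best $g$ therefore depends on $\alpha$. SST computes the average for several functions $g$ and lets held-out labels combine the results.

**Definition 3.1 (SST).** Fix an integer $K\ge2$ and an enumeration $\omega_1,\omega_2,\dots$ of the positive rationals. Assume $m\ge K$ and $n\ge3K$.

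1. Take three disjoint blocks of $\lfloor n/(3K)\rfloor$ unlabeled points. In each, compute a top unit eigenvector of the empirical second-moment matrix. Let $\tilde\theta$ be either member of the closest pair in the distance $\min_\pm\|u\mp v\|$.
2. From the remaining $n'$ unlabeled points, compute
$$v_k=\frac1{n'}\sum_j\sin\big(\omega_k\langle\tilde\theta,X_j'\rangle\big)X_j',\qquad k\le K.$$
3. Let $\bar\mu_{\rm out}$ be the average of $y_iX_i$ over $\lfloor m/K\rfloor$ labeled points, and $\bar\mu_{\rm in}$ the average over the others. Project $\bar\mu_{\rm out}$ onto $\mathcal V=\operatorname{span}(\tilde\theta,\bar\mu_{\rm in},v_1,\dots,v_K)$ and normalize. The result is $\hat\theta^{\rm SST}$.

SST needs only three eigenvectors and a projection, so it runs in polynomial time. It does not use $\alpha$, $s$, $\sigma_0$ or the loss. A change of units rescales the frequencies, and our proofs use only that they are dense.

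## 4 Theoretical guarantees and generalization bounds

We begin with a non-asymptotic result.

**Theorem 4.1.** *Fix $K$. For every $P_1\in\mathsf G_\alpha\cup\mathsf W_\alpha$,*
$$\mathbb E\,\mathcal E(\hat\theta^{\rm SST})\le C\Big(\min\Big\{\frac dm,\ \alpha^2+\frac dn\Big\}+\frac1m\Big).$$
*For $P_1\in\mathsf G_\alpha$ and $\delta\le1/2$, with probability at least $1-\delta$,*
$$\mathcal E(\hat\theta^{\rm SST})\le C\Big(\min\Big\{\frac dm,\ \alpha^2+\frac{d+\log(1/\delta)}n\Big\}+\frac{\log(1/\delta)}m\Big). \tag{3}$$
*Conversely, for $d\ge3$, both $\mathfrak M(\mathsf G_\alpha)$ and $\mathfrak M(\mathsf W_\alpha)$ are at least $c_0\min\{1,\bar r\}$.*

In (3), replacing $n$ by $n+m$ changes the minimum by at most a factor of two. Since $\min\{x,z^2\}\le(xz)^{2/3}$, the bound is always $\mathcal O(\Gamma^{8/3}+\log(1/\delta)/m)$. Hence it improves both the robust and the non-robust bound of Saberi et al.

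The next theorem is our main result. It applies along any sequence $(d,m,n,\alpha)$ with
$$d\to\infty,\qquad \bar r\to0. \tag{4}$$
By Theorem 4.1, the second condition is necessary for the minimax risk to vanish.

**Theorem 4.2 (Exact minimax risk).** *Under (4), for $\mathsf C\in\{\mathsf G,\mathsf W\}$,*
$$\mathfrak M(\mathsf C_\alpha)=(1+o(1))\Big(\frac{\Lambda d}{N_{\mathsf C}}+B\,Q(s\sqrt m)\Big), \tag{5}$$
*where*
$$N_{\mathsf G}=m+\frac{nJ_0}{1+nJ_0\alpha^2/d},\qquad N_{\mathsf W}=m+\frac{nJ_\kappa}{1+n\alpha^2/d}.$$

The first term of (5) is the risk of supervised learning from $N_{\mathsf C}$ labels. The second is the cost of deciding which cluster is positive. Unlimited unlabeled data are worth $d/\alpha^2$ labels under Gaussian shifts and $J_1d/\alpha^2$ labels under arbitrary ones.

The optimal soft label for $\mathsf W_\alpha$ is the maximizer defining $J_\kappa$. At $\kappa=0$ it is the posterior mean $\tau$ used by the EM algorithm. For $\kappa>0$ it is not a multiple of $\tau$ (Auxiliary Lemma 1).

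**Corollary 4.3.** *The following hold for both classes.*

*(a) If $d\to\infty$ and $d/m\to0$, the minimax risk is $o(d/m)$ if and only if $\alpha=o(\sqrt{d/m})$ and $n/m\to\infty$.*

*(b) In every dimension, SST has expected excess risk at most $\varepsilon\in(0,1)$ if $m\ge C/\varepsilon$, $n\ge Cd/\varepsilon$ and $\alpha\le c_0\sqrt\varepsilon$.*

For comparison, Saberi et al. require $\alpha\lesssim d/m$ and $n\gtrsim m^2/d$ to improve on the supervised bound $\sqrt{d/m}$. For a dimension-free number of labels they require $\alpha\lesssim1/d$ and $n\gtrsim d^3$.

The estimators in the definition of $\mathfrak M$ may depend on $\alpha$. We next ask when this knowledge is needed.

**Theorem 4.4 (Adaptation to the shift).**

*(a) For each $\eta>0$, each sufficiently large fixed $K$, and $\mathsf C\in\{\mathsf G,\mathsf W\}$, under (4),*
$$\sup_{\mathsf C_\alpha}\mathbb E\,\mathcal E(\hat\theta^{\rm SST})\le(1+\eta+o(1))\frac{\Lambda d}{N_{\mathsf C}}+\frac{CK^2}m.$$
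*In particular, if $n=o(md)$, SST is within a factor $1+\eta+o(1)$ of the minimax risk.*

*(b) There is $\eta_0>0$ with the following property. Suppose that $d\to\infty$, $md=o(n)$ and $Q(s\sqrt m)=o(d/n)$. For every sequence of estimators there is a constant $a>0$ such that, at $\alpha^2=ad/n$,*
$$\limsup\ \frac{\sup_{\mathsf W_\alpha}\mathbb E\,\mathcal E(\hat\theta)}{\mathfrak M(\mathsf W_\alpha)}\ge1+\eta_0.$$

The last assumption in (b) says only that the second term of (5) is negligible.

Finally, let $X\mid y\sim\mathcal N(y\mu_0,\Sigma_0)$, where $\Sigma_0\succ0$ is unknown and $\mu_0^\top\Sigma_0^{-1}\mu_0=s^2$. We use the zero-one loss, define $\mathsf W_\alpha$ and $\mathsf S_\alpha$ after applying $\Sigma_0^{-1/2}$, and include $\Sigma_0$ in the supremum.

**Theorem 4.5 (General Gaussian mixtures).** *Under (4), the minimax risks of $\mathsf W_\alpha$ and $\mathsf S_\alpha$ in this model both satisfy (5), with $N_{\mathsf C}$ replaced by*
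$$N_\Sigma=\min_{c\in\mathbb R}\Big\{m\,\mathbb E(y+cT)^2+\frac{nJ_\kappa(\tau_c)}{1+n\alpha^2/d}\Big\}\asymp\frac d{\bar r}.$$

The non-isotropic shifts of Saberi et al. have $\|\mu_1-\mu_0\|\le\alpha$ and $\|\Sigma_1-\Sigma_0\|\le\alpha$. Coupling through a common label and noise places them in $\mathsf S_{\alpha'}$, with $\alpha'^2=\alpha^2(\lambda^{-1}+2\lambda^{-2})$ and $\lambda=\lambda_{\min}(\Sigma_0)$. The estimator behind Theorem 4.5 uses a minimum distance pilot, and we do not claim that it runs in polynomial time.

## 5 Conclusion

We have determined how many labels a shifted unlabeled sample is worth in the two-component Gaussian model, and when this value can be realized without knowing the shift. The results are for a fixed signal-to-noise ratio, and the exact constants are asymptotic. The upper bounds use new estimators, so they do not show that RSS itself is optimal. Exact constants for $W_1$ or total variation shifts, and adaptation at the boundary $n\asymp md$, remain open.

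## A Auxiliary definitions and cited results

The squared distance $W_2^2(P,P')$ is the minimum of $\mathbb E\|X-X'\|^2$ over couplings. Let $\mathrm{KS}(P,P')=\sup_H|P(H)-P'(H)|$, where $H$ ranges over halfspaces. Let $\partial^*u=-(pu)'/p$, the adjoint of differentiation in $L^2(p)$. We use the following results.

**(F1)** Consider $k$ i.i.d. centered vectors whose one-dimensional marginals have bounded sub-Gaussian norm. With probability $1-2e^{-x}$, their empirical second-moment matrix has operator-norm error at most $C(\sqrt{(d+x)/k}+(d+x)/k)$ (Vershynin, 2018, §4.7).

**(F2)** Let $S,S'$ be symmetric, with top unit eigenvectors $v,v'$. Then $\min_\pm\|v'\mp v\|\le2^{3/2}\|S'-S\|/(\lambda_1(S)-\lambda_2(S))$ (Yu et al., 2015).

**(F3)** The empirical measure $\hat P$ of $k$ samples from $P$ satisfies $\mathbb E\,\mathrm{KS}(\hat P,P)\le C\sqrt{d/k}$ (Vershynin, 2018, §8.3). McDiarmid's inequality then bounds the fourth moment by $C(d/k)^2$.

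**(F4)** $W_2^2(P,\mathcal N(0,1))\le2\,\mathrm{KL}(P\,\|\,\mathcal N(0,1))$ (Talagrand, 1996).

**(F5)** Let $(\pi_x)_{x\in[0,1]}$ be a weakly continuous path of densities with finite second moments, solving $\partial_x\pi_x+\operatorname{div}(\pi_xV_x)=0$. Then $W_2^2(\pi_0,\pi_1)\le\int_0^1\mathbb E_{\pi_x}\|V_x\|^2dx$. This is the Benamou–Brenier bound (Ambrosio et al., 2008, Theorem 8.3.1).

## B Proof of theorems

**Geometry of the risk.** Let $\theta^*=\mu_0/s$. For $\beta\ne0$, put $D=\|\beta/\|\beta\|-\theta^*\|$. The direction of $\beta$ has excess risk $F(D)=L(s-sD^2/2)-L(s)$. Since $L$ is smooth and $L'<0$, the function $F$ increases on $[0,2]$, and
$$F(D)=\Lambda s^2D^2+O(D^4),\qquad c_0D^2\le F(D)\le B. \tag{6}$$
The identity $\|\beta-\mu_0\|^2=(\|\beta\|-s)^2+s\|\beta\|D^2$ then gives
$$F(D)\le\Lambda x^2+C\min\{x^2,x^3\},\qquad x=\|\beta-\mu_0\|. \tag{7}$$
For $t,a\ge0$ we have $\varphi(t-a)\ge\varphi(t+a)$. Hence $L(t)+L(-t)$ is nonincreasing in $|t|$, and
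$$\mathcal E(\theta)+\mathcal E(-\theta)\ge B. \tag{8}$$

### Proof of Theorem 4.1

Let $\hat\mu$ be the projection in Definition 3.1, and let $R=\operatorname{dist}(\mu_0,\mathcal V)$. Since $\bar\mu_{\rm out}$ is independent of $\mathcal V$,
$$\|\hat\mu-\mu_0\|^2=R^2+\frac{\chi^2_{\dim\mathcal V}}{\lfloor m/K\rfloor},\qquad R\le\min\Big\{\|\bar\mu_{\rm in}-\mu_0\|,\ s\min_\pm\|\tilde\theta\mp\theta^*\|\Big\}. \tag{9}$$
Here $\dim\mathcal V\le K+2$, and $\|\bar\mu_{\rm in}-\mu_0\|^2$ is at most $2/m$ times a $\chi_d^2$ variable. Both upper bounds follow from (7), Auxiliary Lemma 2(a), and $\mathbb P(\chi_k^2>2k+3x)\le e^{-x}$.

For the lower bound, take $\mu_0=(s',h)$, where $h$ is uniform on the sphere of radius $\rho$ in $\mathbb R^{d-1}$ and $s'=\sqrt{s^2-\rho^2}$. If $\alpha^2\ge d/n$, choose $\rho=\min\{\alpha,s/2\}$ and $\mu_1=(s',0)$. Otherwise choose $\rho=s/2$ and $\mu_1=\mu_0$. With $\sigma_1=1$, these shifts lie in both classes.

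Auxiliary Lemma 5 applies with $\mathcal I=m$ in the first case and $\mathcal I\le m+n$ in the second. Apply it to $\hat h=s\hat\theta_\perp$, where $\perp$ denotes the last $d-1$ coordinates. Since $\|\hat h-h\|\le sD$, (6) gives the claim. ∎

### Proof of Theorems 4.2 and 4.5

Write $N$ for the relevant effective sample size. It suffices to prove the result along a further subsequence of any given subsequence. We may therefore assume
$$\kappa\to\kappa_*,\qquad \bar rm/d\to\lambda_L,\qquad \bar r/r\to\lambda_U,$$
where $\max\{\lambda_L,\lambda_U\}=1$. Define
$$
\mathcal Q(g)=\begin{cases}\|g\|_{\kappa_*}^2&\text{for }\mathsf W,\mathsf S,\\ (1-\kappa_*)\|g\|_0^2+\kappa_*(\mathbb E[\tau g])^2&\text{for }\mathsf G,\end{cases}\qquad I(c)=\sup_{g\ne0}\frac{(\mathbb E[\tau_cg])^2}{\mathcal Q(g)}.
$$
In the isotropic model, $c$ is always restricted to $0$. For $\mathsf W$ and $\mathsf S$ we have $I(c)=J_{\kappa_*}(\tau_c)$. For $\mathsf G$ we have $I(0)=(\kappa_*+(1-\kappa_*)/J_0)^{-1}$.

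The quadratic form $J_\kappa(\cdot)$ is positive definite, and it is continuous in $\kappa$ by Auxiliary Lemma 1. Hence
$$\bar rN/d\ \longrightarrow\ N_*:=\min_c\{\lambda_L\mathbb E(y+cT)^2+\lambda_UI(c)\}\in(0,\infty). \tag{10}$$

**Upper bound.** The procedures for unknown covariance commute with invertible linear maps, so we analyze them in coordinates where $\Sigma_0=I$.

*Step 1: the soft labels.* A *rule* is a triple $(a_1,a_2,g)$, where $a_1,a_2$ are real and $g,g',g''$ are bounded. We require $a_1=a_2=0$ if $\lambda_L=0$, and $g=0$ if $\lambda_U=0$. Put $H(y,t)=a_1y+a_2t+g(t)$ and
$$\mathrm{cost}=\frac{\mathbb E(a_1y+a_2T)^2}{\lambda_L}+\frac{\mathcal Q(g)}{\lambda_U},\qquad \ell_1=\mathbb E[yH(y,T)],\qquad \ell_2=\mathbb E[TH(y,T)],$$
with $0/0=0$. A rule is *admissible* if $\ell_1=1$ and, when the covariance is unknown, also $\ell_2=0$.

The cost is a squared inner-product norm on rules. The squared dual norm of $\ell_1+c\ell_2$ is the expression in braces in (10). By the Hahn–Banach theorem, the norm of $\ell_1$ on $\ker\ell_2$ is $\min_c\|\ell_1+c\ell_2\|$. Thus, in both models, the infimum of the cost over admissible rules is $1/N_*$. Fix $\eta\in(0,1/2)$ and an admissible rule of cost at most $(1+\eta)/N_*$.

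*Step 2: the estimator.* If $\lambda_U>0$, compute a pilot $(\tilde\mu,\tilde\Sigma)$ from $\lfloor\eta n\rfloor$ unlabeled points. Use Auxiliary Lemma 2(a) with $\tilde\mu=s\tilde\theta$ in the isotropic model, and 2(b) otherwise. If $\lambda_U=0$, use instead the sample mean and covariance of $y_iX_i$ on $\lfloor\eta m\rfloor$ labeled points, which are controlled by (F1). In the isotropic model, always set $\tilde\Sigma=I$.

In every case, for the better of the two signs of $\tilde\mu$,
$$\Delta:=\min\{1,\|\tilde\mu-\mu_0\|+\|\tilde\Sigma-I\|\}\quad\text{satisfies}\quad\mathbb E\Delta^4=O(\bar r^{4/3}). \tag{11}$$
With that sign, the estimator of Auxiliary Lemma 3, computed from the remaining data, has expected excess risk at most
$$\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)\frac{\Lambda d}N.$$

*Step 3: the sign.* Choose the sign that makes $\sum_iy_i\langle\tilde\Sigma^{-1}\tilde\mu,X_i\rangle$ nonnegative over the remaining $m'$ labeled points. By (6), this adds at most $B$ times the probability of a wrong choice.

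Let $\epsilon=\bar r^{1/20}$. By (11), $\mathbb P(\Delta>\epsilon)=o(\bar r)$. On $\{\Delta\le\epsilon\}$, the conditional probability of a wrong choice is at most $Q(s\sqrt{m'}(1-C\epsilon^2))$.

- If $m>1/\epsilon$, this is at most $e^{-c_0/\epsilon}=o(\bar r)$.
- If $m\le1/\epsilon$, then $\bar r=r$, so eventually $m'=m$. Since $|(\log Q)'(x)|\le1+x$ for $x\ge0$, the probability is at most $e^{C\epsilon}Q(s\sqrt m)$.

Letting $\eta\downarrow0$ proves the upper bound.

**Lower bound.** Since $\mathsf W_\alpha\subset\mathsf S_\alpha$, only $\mathsf G$ and $\mathsf W$ need treatment. We may assume $r\to0$. Indeed, if $r$ stays away from zero, replace $\alpha^2$ by $\min\{\alpha^2,\sqrt{\bar r}\}$ and $n$ by $\max\{n,\lceil d/\sqrt{\bar r}\rceil\}$. This cannot increase the minimax risk. It leaves $\bar r$ and the limit (10) unchanged, because $\lambda_U=0$ before and after.

*Step 1: the labeled distribution.* Let $c$ attain the minimum in (10), write $I=I(c)$, and fix $\eta>0$. Draw a uniform sign $\zeta$ and an independent $h$ uniform on the sphere of radius $\rho$ in $\mathbb R^{d-1}$. The radius is chosen below and satisfies $\rho^2\asymp r$. With $s'=\sqrt{s^2-\rho^2}$ and a standard Gaussian $\xi\in\mathbb R^{d-1}$, let
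$$X=\big(T',\,(\zeta y+cT')h+\xi\big),\qquad T'=\zeta s'y+Z.$$
This is the image of the isotropic model with mean $\zeta(s',h)$ under the shear $A_h(t,z)=(t,z+cth)$. Its signal-to-noise ratio is therefore $s$. The shear is within $O(\rho)$ of the identity, and it is the identity when $c=0$.

*Step 2: the unlabeled distribution.* We choose $P_1$ in the class, not depending on $\zeta$, so that
$$\rho^{-2}+n\iota/d\le(I+2\eta+o(1))/r. \tag{12}$$
Here $\iota$ is the information in one unlabeled point, as defined in Auxiliary Lemma 5. Recall that $n/d=1/((1-\kappa)r)$. There are three cases.

- *Either class, $\kappa_*=0$.* Take $P_1=P_{0,X}$ and $\rho^2=r/\eta$. Since $\mathbb E[\zeta y\mid X]-\tau(T')\to0$ in $L^2$, we have $\iota\to\|\tau_c\|_0^2=I$.
- *Class $\mathsf G$, $\kappa_*>0$.* Put $\lambda=1-\kappa_*I=(1-\kappa_*)I/J_0$. Take $\mu_1=\zeta(s',\lambda h)$, $\sigma_1=1$ and $\rho^{-2}=(\kappa_*I^2+\eta)/r$. Eventually $(1-\lambda)\rho\le\alpha$. Moreover $\iota=\lambda^2(J_0+o(1))$, which is zero if $\kappa_*=1$. Now (12) follows from $\kappa_*I^2+(1-\kappa_*)I^2/J_0=I$.
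- *Class $\mathsf W$, $\kappa_*>0$.* By Auxiliary Lemma 1(c), choose a smooth $w$ with
$$\frac{J_1(\tau_c-w)}{\kappa_*}+\frac{\|w\|_0^2}{1-\kappa_*}\le I+\eta.$$
If $\kappa_*=1$, take $w=0$ and omit the second term. Let $P_1$ be the law of $(T,w(T)h+\xi)$, and put $\rho^{-2}=(J_1(\tau_c-w)/\kappa_*+\eta)/r$. Whitening changes distances by a factor $1+O(\rho)$, so Auxiliary Lemma 4 shows that eventually $P_1\in\mathsf W_\alpha$. Here $\iota=\|w\|_0^2$, which gives (12).

Put $\mathcal I=m\,\mathbb E(\zeta y+cT')^2+n\iota$. By (10) and (12),
$$\rho^{-2}+\mathcal I/(d-2)\le(1+C\eta+o(1))N/d, \tag{13}$$
where $C$ does not depend on $\eta$.

*Step 3: reduction to estimating $h$.* The Bayes direction is $\zeta\beta_h$, where $\beta_h=A_h^{-\top}(s',h)=(s'-c\rho^2,h)$. Its norm is $s+O(\rho^2)$ and does not depend on $h$. Given $\zeta$ and a unit vector $\hat\theta$, let $\hat h$ be the projection of $\zeta\|\beta_h\|\hat\theta_\perp$ onto the ball of radius $\rho$.

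Let $D$ be the distance between the normalized vectors $A_h^\top\hat\theta$ and $\zeta A_h^\top\beta_h$. The map $A_h^\top$ changes distances between normalized vectors by a factor $1+O(\rho)$. Thus $\|\hat h-h\|\le\min\{2\rho,(1+O(\rho))sD\}$. Monotonicity of $F$ and (6) give
$$\mathcal E(\hat\theta)\ge(1-O(\rho))\Lambda\|\hat h-h\|^2. \tag{14}$$

*Step 4: adding the cost of the sign.* Let $Y=(y_i,T_i')_{i\le m}$ and $q=Q(s'\sqrt m)\ge Q(s\sqrt m)$. The laws of $Y$ under $\zeta=\pm1$ do not depend on $h$, and the minimum of their densities has mass $2q$. We can therefore construct an event $E$ of probability $2q$ on which $\zeta$ is uniform and independent of $Y$. The triple $(\zeta,Y,E)$ is independent of $h$ and of all remaining noise.

On $E^c$, reveal $\zeta$ and condition on $Y$. The remaining data have information $\sum_i(\zeta y_i+cT_i')^2+n\iota$, whose mean given $E^c$ is at most $\mathcal I/(1-2q)$. By Auxiliary Lemma 5, Jensen's inequality, (13) and (14),
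$$\mathbb E[\mathcal E;E^c]\ge(1-2q)^2(1-C\eta-o(1))\Lambda d/N.$$

On $E$, condition on $Y$ and $h$. The laws of the remaining data under $\zeta=\pm1$ differ by a Gaussian mean shift of length $2\sqrt m\rho$. Their total variation distance is thus at most $\sqrt m\rho$. Changing $\zeta$ flips the test label, so (8) gives
$$\mathbb E[\mathcal E;E]\ge qB(1-\sqrt m\rho).$$

It remains to discard the cross terms. Clearly $qd/N=o(q)$. If $m\le1/\rho$, then $q\sqrt m\rho\le q\sqrt\rho=o(q)$. Otherwise $q\sqrt m\rho\le Cm^{-3}\le C\rho\min\{\rho^2,d/m\}=o(\bar r)$. Adding the two bounds and letting $\eta\downarrow0$ completes the proof. ∎

### Proof of Corollary 4.3

We have $Q(s\sqrt m)\le C/m=o(d/m)$ and $d/N\asymp\bar r$. By (5), the risk is therefore $o(d/m)$ exactly when $r=o(d/m)$. This proves (a). Part (b) follows from Theorem 4.1. ∎

### Proof of Theorem 4.4

**(a)** Replacing $g$ by its odd part preserves $\mathbb E[\tau g]$ and does not increase $\|g\|_\kappa$. Every odd $g\in C_c^\infty$ is an integral of sines against a rapidly decreasing weight. The map $\omega\mapsto\sin(\omega\,\cdot)$ is continuous into $H^1(p)$, with norm at most $1+\omega$. Hence the sines used by SST span a dense subspace of the odd functions in $H^1(p)$.

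Let $J_\kappa^K$ be the supremum defining $J_\kappa$, restricted to the span of the first $K$ sines. Then $J_\kappa^K\uparrow J_\kappa$. These functions of $\kappa$ are continuous, as in Auxiliary Lemma 1(a), so the convergence is uniform by Dini's theorem. Take $K$ so large that $\frac K{K-1}J_\kappa/J^K_\kappa\le1+\eta$ for all $\kappa$.

Pass to a subsequence as before. We claim that
$$\mathbb ER^2\le(1+\eta+o(1))\,d/N.$$
If $\lambda_U=0$, this follows from $\bar\mu_{\rm in}\in\mathcal V$. Otherwise, take the cheapest admissible rule with $a_2=0$ and $g$ in the span of the first $K$ sines. Its cost is at most $(1+\eta)(1-1/K)/N_*$. Apply Auxiliary Lemma 3 to this rule and the pilot $\pm s\tilde\theta$ with the better sign. Because $g$ is odd, the output lies in $\mathcal V$. Hence $R\le sD$, and the claim follows.

By (9) and Auxiliary Lemma 2(a), $\mathbb ER^4=O(\bar r^2)$. By (7) and (9),
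$$\mathbb E\,\mathcal E\le\Lambda\mathbb ER^2+C\,\mathbb ER^3+CK^2/m,$$
which is the stated bound. If $n=o(md)$, then $m\bar r\ge\min\{d,md/n\}\to\infty$, so the last term is $o(d/N)$.

**(b)** At $\alpha^2=ad/n$, Theorem 4.2 gives $\mathfrak M(\mathsf W_\alpha)\sim\Lambda V(a)d/n$, where
$$V(a)=\frac{1+a}{J_{a/(1+a)}}\le\frac{1+a}{J_1}.$$
The function $V$ is continuous, and $V(0)=1/J_0$. Suppose the claim fails. Then for every $\eta>0$, some sequence of problems and estimators as in (b) has limiting ratio at most $1+\eta$ for all $a>0$.

Fix a nonzero $w\in C_c^\infty$, $b>0$ and $M>1$. Let $h$ be uniform on the sphere of radius $\rho=\sqrt{bd/n}$, and let $P_1$ be the law of $(T,w(T)h+\xi)$. Pair this same $P_1$ with the three means
$$\mu_0=\big(\sqrt{s^2-\lambda^2\rho^2},\ \lambda h\big),\qquad\lambda\in\{1,M,-M\}.$$
By Auxiliary Lemma 4, the pair eventually lies in $\mathsf W_\alpha$ whenever $a>bJ_1(\lambda\tau-w)$. Let $\hat h$ be the projection of $s\hat\theta_\perp$ onto the ball of radius $M\rho$. As in (14), $\mathcal E(\hat\theta)\ge(1-o(1))\Lambda\|\hat h-\lambda h\|^2$.

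Since $m\rho^2\to0$, each of the three labeled samples is within total variation $o(1)$ of a reference sample with mean $(s,0)$. Under this reference, let $(x,z)$ be a limit point of
$$\rho^{-2}\big(\mathbb E\langle\hat h,h\rangle,\ \mathbb E\|\hat h\|^2\big),$$
first along the sequence and then as $\eta\downarrow0$. Since $\hat h/\rho$ is bounded and $V$ is continuous,
$$\lambda^2-2\lambda x+z\le V\big(bJ_1(\lambda\tau-w)\big)/b,\qquad\lambda\in\{1,\pm M\}. \tag{15}$$

Let $g_*$ be the maximizer defining $J_1$, and put $x_w=\mathbb E[g_*w]/J_1$. Since $g_*$ represents the functional $g\mapsto\mathbb E[\tau g]$ in $H^1(p)$,
$$J_1(\lambda\tau-w)=J_1\cdot(\lambda^2-2\lambda x_w)+J_1(w).$$
Use this in (15) with $\lambda=\pm M$, together with $z\ge0$ and $V(a)\le(1+a)/J_1$. The result is $|x-x_w|\le C_{b,w}/M$.

The reference labels carry no information about $h$. Auxiliary Lemma 5 with $\mathcal I=n\|w\|_0^2$, and Cauchy–Schwarz applied to $\mathbb E\langle\hat h,h\rangle=\mathbb E\langle\hat h,\bar h\rangle$, give
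$$z\ge x^2\Big(1+\frac1{b\|w\|_0^2}\Big).$$
Thus (15) at $\lambda=1$ implies $x^2\le\|w\|_0^2\,V(bJ_1(\tau-w))$. Letting $M\to\infty$ and then $b\downarrow0$ gives $x_w^2\le\|w\|_0^2/J_0$.

As $w$ is arbitrary, $\|g_*\|_0^2\|\tau\|_0^2\le J_1^2=(\mathbb E[g_*\tau])^2$. Equality in Cauchy–Schwarz forces $g_*$ to be a multiple of $\tau$. This contradicts Auxiliary Lemma 1(d). ∎

## C Auxiliary lemmas

**Auxiliary Lemma 1.** *Let $f\in L^2(p)$ be smooth.*

*(a) The map $\kappa\mapsto J_\kappa(f)$ is continuous on $[0,1]$, and the supremum in (2) may be restricted to $C_c^\infty$.*

*(b) For $\kappa>0$, $J_\kappa(f)=\inf_{u\in C_c^\infty}\{\|f-\kappa\partial^*u\|_0^2+\kappa\|u\|_0^2\}$.*

*(c) For $0<\kappa<1$ and $\eta>0$, some smooth $w\in L^2(p)$ satisfies $J_1(f-w)/\kappa+\|w\|_0^2/(1-\kappa)\le J_\kappa(f)+\eta$.*

*(d) For $\kappa>0$, the maximizer defining $J_\kappa(\tau)$ is not a multiple of $\tau$.*

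*Proof.* (a) A finite-valued supremum of affine functions on $[0,1]$ is convex and lower semicontinuous, hence continuous. Cutting off and mollifying shows that $C_c^\infty$ is dense in $H^1(p)$.

(b) In $L^2(p)^2$, consider the subspace $\{(\kappa\partial^*u,-\sqrt\kappa u):u\in C_c^\infty\}$. By the definition of weak derivatives, its orthogonal complement is $\{(g,\sqrt\kappa g'):g\in H^1(p)\}$. The infimum is the squared distance from $(f,0)$ to the subspace. The supremum in (2) is the squared norm of the projection of $(f,0)$ onto the complement. These are equal.

(c) Take a nearly optimal $u$ in (b), and put $v=f-\kappa\partial^*u$ and $w=(1-\kappa)v$. Then $f-w=\kappa(v+\partial^*u)$, so (b) gives $J_1(f-w)\le\kappa^2(\|v\|_0^2+\|u\|_0^2)$. The expression in (c) is therefore at most $\|v\|_0^2+\kappa\|u\|_0^2$.

(d) The maximizer solves $g+\kappa\partial^*g'=\tau$. As $t\to\infty$, we have $\tau\to1$ and $\partial^*\tau'\to0$. If $g=a\tau$, it follows that $a=1$ and $\partial^*\tau'=0$. Then $p\tau'$ is constant, although it is positive and tends to zero. ∎

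**Auxiliary Lemma 2 (Pilots).**

*(a) In the isotropic model, let $\tilde\theta$ be as in Definition 3.1, with blocks of size $k$, and let $\Delta_0=\min_\pm\|\tilde\theta\mp\theta^*\|$. On $\mathsf G_\alpha\cup\mathsf W_\alpha$, $\mathbb E\Delta_0^4\le C(\alpha^2+d/k)^2$. On $\mathsf G_\alpha$, $\Delta_0^2\le C(\alpha^2+(d+x)/k)$ with probability at least $1-6e^{-x}$.*

*(b) With unknown covariance and $P_1\in\mathsf S_\alpha$, there is an estimator from $k$ unlabeled points whose error $\Delta$ in (11) satisfies $\mathbb E\Delta^4\le C(\alpha^{8/3}+(d/k)^2)$.*

*Proof.* (a) Assume $\alpha\le1$, since otherwise the claims are trivial. Let $\Delta_1,\Delta_2,\Delta_3\le\sqrt2$ be the errors of the three blocks. The matrix $I+\mu_0\mu_0^\top$ has eigengap $s^2$.

On $\mathsf G_\alpha$, the second moment of $P_1$ is within $C\alpha$ of this matrix. So (F1) and (F2) give $\Delta_i^2\le C(\alpha^2+(d+x)/k)$ with probability $1-2e^{-x}$.

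On $\mathsf W_\alpha$, couple each point optimally to a point from $P_{0,X}$. Let $\hat S'$ and $\hat S$ be the two empirical second moments, and let $A^2$ be the average squared displacement. Then $\mathbb EA^2\le\alpha^2$ and $\|\hat S'-\hat S\|\le2\|\hat S\|^{1/2}A+A^2$. By (F2) and the boundedness of $\Delta_i$,
$$\Delta_i\le C\big(A+\min\{1,\|\hat S-\mathbb E\hat S\|\}\big).$$
In both classes, therefore, $\mathbb E\Delta_i^2\le C(\alpha^2+d/k)$.

Let $M$ be the median of the three errors. The closest pair is at distance at most $2M$ and contains a vector with error at most $M$. Hence $\Delta_0\le3M$. Finally, $M^4\le\sum_{i<j}\Delta_i^2\Delta_j^2$, and the blocks are independent.

(b) Choose $(\tilde\mu,\tilde\Sigma)$, with $\tilde\Sigma\succ0$, so that $\tilde P=\frac12\sum_\pm\mathcal N(\pm\tilde\mu,\tilde\Sigma)$ minimizes the KS distance to the empirical measure within $1/k$. Work in whitened coordinates. The one-dimensional marginals of $P_{0,X}$ have density at most one, so $\mathrm{KS}(P_1,P_{0,X})\le x+\alpha^2/x^2$ for every $x>0$. Optimizing $x$ and using (F3), we find that $G=\mathrm{KS}(\tilde P,P_{0,X})$ satisfies $\mathbb EG^4\le C(\alpha^{8/3}+(d/k)^2)$. It remains to prove $\Delta\le CG$.

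Let $\Phi_{a,v}$ be the distribution function of $\frac12\sum_\pm\mathcal N(\pm a,v)$. We claim that, uniformly over $a\in[s/2,s]$, $a'\ge0$ and $v>0$,
$$\min\{1,|a'-a|+|v-1|\}\le C\|\Phi_{a',v}-\Phi_{a,1}\|_\infty. \tag{16}$$
If not, take a sequence along which the ratio of the two sides diverges and $a\to a_0$. Tightness and the characteristic function $\cos(a'\omega)e^{-v\omega^2/2}$ force $(a',v)\to(a_0,1)$. A first-order expansion then yields a nontrivial linear relation between $\partial_a\Phi$ and $\partial_v\Phi$ at $(a_0,1)$. By Fourier transformation, $\omega\sin(a_0\omega)$ and $\omega^2\cos(a_0\omega)$ would be linearly dependent, which is false.

We may assume $G$ is small. Apply (16) to every unit vector $u$ in the cap $\langle u,\theta^*\rangle\ge1/2$. It shows that $\langle u,\tilde\mu\rangle$ does not vanish on this connected set. After one choice of sign, therefore,
$$|\langle u,\tilde\mu-\mu_0\rangle|+|u^\top(\tilde\Sigma-I)u|\le CG$$
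throughout the cap. Restrict to planes through $\theta^*$. Equivalence of norms for linear and quadratic forms in two variables extends the bound to all unit $u$, with a dimension-free constant. ∎

**Auxiliary Lemma 3 (One self-training step).** *Use the setting of (10), with coordinates in which $\Sigma_0=I$. Fix an admissible rule and $\eta\in(0,1)$. Let the pilot satisfy (11) and be independent of $m'\ge(1-\eta)m$ labeled and $n'\ge(1-\eta)n$ unlabeled points. Put $\vartheta=\tilde\Sigma^{-1}\tilde\mu/s$, $b=a_2+\mathbb Eg'$, $\epsilon=\bar r^{1/20}$, and*
$$U=\frac1{m'}\sum_i\big(a_1y_i+a_2\langle\vartheta,X_i\rangle\big)X_i+\frac1{n'}\sum_jg(\langle\vartheta,X_j'\rangle)X_j',\qquad\hat\beta=\tilde\Sigma^{-1}U-b\vartheta.$$
*Output the direction of $\hat\beta$ if $\|\tilde\Sigma^{1/2}(\hat\beta-s\vartheta)\|\le\epsilon$, and that of $\vartheta$ otherwise. Then, uniformly over the class, both $s^2\mathbb ED^2$ and $\mathbb E\,\mathcal E/\Lambda$ are at most $\bar r\,(\mathrm{cost}/(1-\eta)+o(1))$.*

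*Proof.* The event $\{\Delta>\epsilon\}$ has probability $o(\bar r)$. Condition on a pilot with $\Delta\le\epsilon$, so that $\|\vartheta-\theta^*\|\le C\Delta$. Let $\Pi$ be the projection onto the orthogonal complement of $\theta^*$. Gaussian integration by parts gives
$$U_0:=\mathbb E_{P_0}[H(y,\langle\vartheta,X\rangle)X]=(1+O(\Delta))\mu_0+(b+O(\Delta))\vartheta, \tag{17}$$
where the $O(\Delta)$ terms are scalars. Put $\Xi=U-U_0$. We first show that
$$\mathbb E\|\Pi\Xi\|^2\le\bar r\Big(\frac{\mathrm{cost}}{1-\eta}+o(1)\Big),\qquad\mathbb E\|\Xi\|^2=O(\bar r). \tag{18}$$
The unlabeled sum is present only if $r=O(\bar r)$, and then $\alpha\to0$. The labeled sum is present only if $d/m=O(\bar r)$.

*Bias.* Let $P_1\in\mathsf S_\alpha$, and let $u\perp\theta^*$ be a unit vector. Couple $X\sim P_{0,X}$ and $X'\sim P_1$ optimally on a plane containing $u$ and $\vartheta$. Let $V$ be the projection of $X'-X$ onto that plane, so that $\mathbb E\|V\|^2\le\alpha^2$. Write $t=\langle\vartheta,X\rangle$ and $z=\langle u,X\rangle$, and define $t',z'$ likewise from $X'$. Then
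$$g(t')z'-g(t)z=\Big\langle V,\ g(t')u+z\vartheta\int_0^1g'(t+x(t'-t))\,dx\Big\rangle.$$
Both $t$ and $t'$ are within $O(\alpha+\epsilon)$ of $T=\langle\theta^*,X\rangle$ in $L^2$. Since $g$ and $g'$ are bounded and Lipschitz, $g(t')$ and the integral converge to $g(T)$ and $g'(T)$ in $L^4$, uniformly over $u$ and the class.

Now $z$ is standard normal and independent of $T$. The second vector in the inner product therefore has $L^2$ norm $\|g\|_1+o(1)$. By Cauchy–Schwarz,
$$\|\Pi\,\mathbb E\Xi\|\le\alpha(\|g\|_1+o(1)).$$

On $\mathsf G_\alpha$, integrate by parts under $P_1$ instead. This gives
$$\mathbb E\Xi=(\mathbb E[\tau g]+o(1))(\mu_1-\mu_0)+O(\alpha)\mu_0+O(\alpha)\vartheta,$$
and hence $\|\Pi\,\mathbb E\Xi\|\le\alpha(|\mathbb E[\tau g]|+o(1))$.

*Variance.* In every class, the same coupling gives $\mathbb E[g(t')^2z'^2]\le\|g\|_0^2+o(1)$. Also $\mathbb E[(a_1y+a_2t)^2z^2]=\mathbb E(a_1y+a_2T)^2+o(1)$. Summing over an orthonormal basis of vectors $u$, the labeled and unlabeled sums contribute at most
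$$\frac d{m'}\big(\mathbb E(a_1y+a_2T)^2+o(1)\big)\quad\text{and}\quad\frac d{n'}\big(\|g\|_0^2+o(1)\big)$$
to the total variance of $\Pi\Xi$. In the direction $\theta^*$, the same calculations give bias $O(\alpha)$ and bounded second moments. Since $\alpha^2=\kappa r$ and $d/n=(1-\kappa)r$, (18) follows.

*The output.* When the covariance is unknown, integration by parts gives $0=\ell_2=s\ell_1+b$. So $b=-s$, and (17) gives $\|U_0\|=O(\Delta)$. In the isotropic model, $\tilde\Sigma=I$. In both cases $\|(\tilde\Sigma^{-1}-I)U\|\le C\Delta(\Delta+\|\Xi\|)$. Together with (17), this yields
$$\|\Pi\hat\beta\|\le\|\Pi\Xi\|+C\Delta^2+C\Delta\|\Xi\|,\qquad\|\hat\beta-s\vartheta\|\le C(\Delta+\|\Xi\|).$$

The estimator rejects $\hat\beta$ with conditional probability at most $C(\Delta^2+\bar r)/\epsilon^2$, and in that case $D\le C\Delta$. By (11), rejection contributes $O(\bar r^{4/3-1/10})=o(\bar r)$ to $\mathbb ED^2$.

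If $\hat\beta$ is accepted, then $\|\hat\beta-\mu_0\|\le C\epsilon$, so $sD\le(1+C\epsilon)\|\Pi\hat\beta\|$. Minkowski's inequality, (11) and (18) now give the bound on $s^2\mathbb ED^2$. Since $D\le C\epsilon$ whenever $\Delta\le\epsilon$, (6) gives the bound on $\mathbb E\,\mathcal E$. ∎

**Auxiliary Lemma 4 (Transport cost).** *Fix $\lambda,c\in\mathbb R$ and a smooth $w\in L^2(p)$, and put $f(t)=\lambda\tau(t)+ct$. Let $\|h\|=\rho\to0$ and $T'=s'y+Z$, where $s'=s+O(\rho^2)$. The laws of $(T',(\lambda y+cT')h+\xi)$ and $(T,w(T)h+\xi)$ then satisfy $W_2^2\le\rho^2(J_1(f-w)+o(1))$, uniformly in $d$.*

*Proof.* Only the first coordinate and the direction of $h$ matter, so we work in $\mathbb R^2$. Replacing $T'$ by $T$ costs $O(\rho^2)$ in $W_2$.

Replacing $y$ by $\tau(T)$ in the second coordinate also costs $O(\rho^2)$. To see this, condition on $T$, and let $Y_1,Y_2$ be independent copies of the bounded, centered variable $\lambda(y-\tau(T))$. The chi-square divergence of $\xi+\rho Y_1$ from $\xi$ is $\mathbb Ee^{\rho^2Y_1Y_2}-1=O(\rho^4)$. It dominates the KL divergence, so (F4) applies.

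By Auxiliary Lemma 1(b), write $f-w=v+\partial^*u$, where $u\in C_c^\infty$ and $\|u\|_0^2+\|v\|_0^2\le J_1(f-w)+\eta$. For $x\in[0,1]$, put
$$f_x=w+x(f-w),\qquad \bar z=z-\rho f_x(t),\qquad \pi_x(t,z)=p(t)\varphi(\bar z),\qquad V_x=\rho\,(u\bar z,\ v+\rho f_x'u\bar z).$$
In $\operatorname{div}(\pi_xV_x)$, the two terms containing $f_x'$ cancel, leaving
$$\operatorname{div}(\pi_xV_x)=-\rho(v+\partial^*u)\bar z\,\pi_x=-\partial_x\pi_x.$$
Moreover, $\mathbb E_{\pi_x}\|V_x\|^2=\rho^2(\|u\|_0^2+\|v\|_0^2)+\rho^4\|f_x'u\|_0^2$. Apply (F5), let $\rho\to0$, and then let $\eta\downarrow0$. ∎

**Auxiliary Lemma 5 (Van Trees inequality on a sphere).** *Let $d\ge3$, and let $h$ be uniform on the sphere of radius $\rho$ in $\mathbb R^{d-1}$. We observe pairs $(t_i,z_i)$ with $z_i=S_ih+\xi_i$. Here the $S_i$ are square-integrable scalars, the $\xi_i$ are standard Gaussian, and $h$, the pairs $(S_i,t_i)$ and the $\xi_i$ are mutually independent. Define the information*
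$$\iota_i=\mathbb E\big(\mathbb E[S_i\mid t_i,z_i,h]\big)^2,\qquad\mathcal I=\sum_i\iota_i.$$
*Then the posterior mean $\bar h$ and every estimator $\hat h$ satisfy*
$$\frac{\mathbb E\|\bar h\|^2}{\rho^2}\le\frac{\rho^2\mathcal I}{d-2+\rho^2\mathcal I},\qquad\mathbb E\|\hat h-h\|^2\ge\Big(\frac1{\rho^2}+\frac{\mathcal I}{d-2}\Big)^{-1}.$$

*Proof.* Let $\Pi_h$ be the projection onto $h^\perp$. The spherical gradient of the log-likelihood is
$$G=\sum_i\mathbb E[S_i\mid t_i,z_i,h]\,\Pi_hz_i.$$
Given $h$, each coefficient depends only on $(t_i,\langle h,z_i\rangle)$, while $\Pi_hz_i$ is an independent standard Gaussian in $d-2$ dimensions. Hence $\mathbb E\|G\|^2=(d-2)\mathcal I$.

The coordinate functions are eigenfunctions of the spherical Laplacian, with eigenvalue $-(d-2)/\rho^2$. Integration by parts on the sphere therefore gives $\mathbb E[G\mid\text{data}]=(d-2)\bar h/\rho^2$.

Put $x=\mathbb E\|\bar h\|^2/\rho^2=\mathbb E\langle\bar h,h\rangle/\rho^2$. Then $\mathbb E\langle\Pi_h\bar h,G\rangle=(d-2)x$. By Jensen's inequality,
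$$\mathbb E\|\Pi_h\bar h\|^2=\rho^2x-\rho^{-2}\,\mathbb E\langle\bar h,h\rangle^2\le\rho^2x(1-x).$$
Cauchy–Schwarz now gives $(d-2)x\le\rho^2\mathcal I(1-x)$, which is the first claim. The second follows because the Bayes risk equals $\rho^2(1-x)$. ∎
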